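# The Value of Curvature at a Linear Budget: Exact High-Dimensional Limits for Derivative-Free Optimization of Gaussian Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of $2n+1$ function values determines a vanishing fraction of the Hessian, and Yao and Xie have asked when such partial curvature information is useful. We answer this question for quadratics drawn from their Gaussian curvature prior, with an independent isotropic Gaussian gradient of known scale, in the limit $n\to\infty$ with $\alpha n$ evaluations and $\alpha$ fixed. One scalar delay equation gives the largest decrease available to any adaptive randomized method, both in a trust region and for a strongly convex shift of the prior. A block-coordinate sweep attains this value to within any fixed tolerance. It does so under affine drift of any rate, provided that the noise and the second derivative of the drift are asymptotically smaller than a normalized Hessian entry. When the gradient vanishes, the optimal decrease with $2n+1$ evaluations is about $86.8\%$ of that available with the full Hessian. Among sample sets of size $O(n)$ fixed in advance, by contrast, a zero-Hessian step from a suitable base point is already optimal. In the further limit of large budgets and condition numbers, the optimal method needs half as many evaluations as finite-difference conjugate gradients.

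## 1. Introduction

When evaluations are expensive, a model-based method can rarely afford the $(n+1)(n+2)/2$ samples that determine a quadratic. Temporal drift in the measurements is a further reason to keep the sample set small. The TOBYQA method of Yao and Xie [16] therefore works with $2n+1$ points. Its authors interpret Powell's interpolation kernel [11] through a rotation-invariant Gaussian prior on the Hessian, and they omit the fitted Hessian from the step because so few of its coefficients are identifiable. Yet this Hessian helps in their highest-dimensional experiments. They ask for a criterion that predicts when curvature is useful at this budget [16, §5.2 and §6].

We study this question under their prior. Let

$$f(x)=b\,g^\top x+\tfrac12x^\top Hx,\qquad g\sim N(0,I_n/n),\qquad \mathbb E[H_{ij}H_{kl}]=\frac{\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}n,\tag{1.1}$$

where $H$ is a centered symmetric Gaussian matrix independent of $g$, and $b\ge0$ is known. The law of $H$ is that of [16, §3.3] with $\tau^2=1/n$. The prior on $g$ is our addition. We consider the trust-region and convex problems

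$$\text{(T)}\quad\min_{\|x\|\le1}f(x),\qquad\qquad\text{(C)}\quad\min_{x\in\mathbb R^n}f_\lambda(x):=f(x)+\tfrac\lambda2\|x\|^2,\quad\lambda>2\text{ known},$$

and ask how much decrease $\alpha n$ evaluations can produce.

For exact function values, Dorn et al. [5] prove that randomized methods need $\Omega(n\min\{n,\sqrt\kappa\})$ evaluations on quadratics with condition number $\kappa$. Wu et al. [15] give related deterministic bounds. These results are nonasymptotic, but they determine orders of growth and do not give the attainable decrease at a budget such as $2n+1$. Other lower bounds concern matrix–vector products [2, 4, 12], or testing and recovery from linear measurements [7, 9]. Exact high-dimensional limits are known for methods that use whole gradients [1, 10], and Bayesian completions of underdetermined models are studied in [6]. To our knowledge, the optimum over all function-value methods has not been determined for (1.1).

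Two difficulties arise. First, whole gradients are the wrong unit of information, since a method gains by moving while a gradient is still being measured. The classical instance of this effect is the factor of two between the Gauss–Seidel and Jacobi rates [17]. Second, a lower bound with the correct constant must cover queries that have no coordinate or Krylov structure.

We show that, as $n\to\infty$ with $\alpha$, $b$ and $\lambda$ fixed, both problems are governed by

$$G_\lambda(s)=\int_{\max\{s-1,0\}}^{s}\frac{du}{\lambda-G_\lambda(u)}.\tag{1.2}$$

The optimal decrease is $\frac12b^2G_\lambda(\alpha)$ for (C). For (T) it is the infimum of $\frac12[\lambda+b^2G_\lambda(\alpha)]$ over those $\lambda>0$ for which the solution exists up to time $\alpha$ (Theorem 4.4). In particular, a zero-Hessian step from the origin decreases (T) by $b$, the best use of $n$ evaluations by $\sqrt{b^2+1/2}$, and complete knowledge by $\sqrt{b^2+1}$. The impossibility proof rests on an interlacing inequality: information about a newly discovered direction can be collected only gradually over the next $n$ queries. The matching algorithm takes mutually orthogonal steps, an idea from spin-glass optimization [8, 13], and tolerates additive noise and drift curvature of size $o(n^{-1/2})$.

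## 2. The Sweep Algorithm

This section fixes the oracle model, derives step weights from (1.2), and states the algorithm.

### 2.1. The Gaussian Quadratic Model

A *method* has a random seed independent of $(g,H)$. Its query points in $\mathbb R^n$ and its output $\hat x$ are measurable functions of the seed and the previous answers. The output need not have been queried, and for (T) it must lie in the unit ball. The *decrease* is $-f(\hat x)$ or $-f_\lambda(\hat x)$. We write $o_P(1)$ for quantities that tend to zero in probability as $n\to\infty$. Unmarked norms are Euclidean or spectral.

A problem with root-mean-square gradient norm $\gamma$, curvature scale $\tau$ and radius $\Delta$ rescales to (T) with $b=\gamma/(\tau\sqrt n\,\Delta)$. The spectrum of $H$ fills $[-2,2]$, so (C) has limiting condition number $\kappa=(\lambda+2)/(\lambda-2)$. With complete knowledge, the limiting decrease is $\sqrt{1+b^2}$ for (T) [3]. For (C), the semicircle law gives the limit $\frac12b^2G_\infty$, where

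$$G_\infty=\frac{\lambda-\sqrt{\lambda^2-4}}2=\frac1{\lambda-G_\infty}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

It is convenient to add a coordinate with index $0$. Let $M_{00}\sim N(0,2/n)$ be independent of everything else. Then

$$M:=\begin{pmatrix}M_{00}&g^\top\\ g&H\end{pmatrix},\qquad f(x)=\tfrac12y^\top My-\tfrac12b^2M_{00},\qquad y=(b,x).\tag{2.1}$$

For every symmetric $A$, the Frobenius product $\langle A,M\rangle$ has law $N(0,2\|A\|_F^2/n)$. Every function value is such a product.

### 2.2. The Delay Equation and Step Weights

For $\lambda>0$, put $w_\lambda(s)=1/(\lambda-G_\lambda(s))$ for $s\ge0$ and $w_\lambda(s)=0$ for $s<0$. We omit the subscript when $\lambda$ is fixed. Equation (1.2) says that $G(0)=0$ and $G'(s)=w(s)-w(s-1)$ for $s\ne1$. On each successive unit interval this is an ordinary differential equation. It therefore has a unique continuous solution with $G<\lambda$ on a maximal interval $[0,T_\lambda)$, and the solution depends continuously on $\lambda$. Initially,

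$$G_\lambda(s)=\lambda-\sqrt{\lambda^2-2s}\qquad(0\le s\le1,\ s<\lambda^2/2).\tag{2.2}$$

**Lemma 2.1. (Properties of the delay equation.)**

1. $G_\lambda$ and $w_\lambda$ increase strictly on $[0,T_\lambda)$, and $w_\lambda(s)$ decreases in $\lambda$ for $s\ge0$.
2. If $\lambda\ge2$, then $T_\lambda=\infty$, and $G_\lambda$ and $w_\lambda$ increase to $G_\infty\le1$.
3. For $\alpha>0$, the set $\{\lambda:T_\lambda>\alpha\}$ is an interval $(\Lambda(\alpha),\infty)$ with $0<\Lambda(\alpha)<2$. Moreover, $\int_{\alpha-1}^\alpha w_\lambda^2\to\infty$ as $\lambda\downarrow\Lambda(\alpha)$.

*Proof.* The derivative $G'$ is positive on $(0,1)$ and immediately to the right of $1$. At a first zero $s>1$ we would have $w(s)=w(s-1)$, although $w$ increases strictly up to $s$. Thus $G$ and $w$ increase, and $w\to\infty$ at $T_\lambda$ if $T_\lambda$ is finite. Now let $\lambda'>\lambda$. At a first time with $w_{\lambda'}=w_\lambda$, equation (1.2) would give $G_{\lambda'}\le G_\lambda$, and hence $w_{\lambda'}<w_\lambda$. This proves part 1 and shows that $T_\lambda$ is nondecreasing in $\lambda$.

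For part 2, note that $w(0)<G_\infty$. At a first time with $w=G_\infty$ we would have $G<G_\infty$, and hence $w<G_\infty$. So $w$ stays below $G_\infty$, and $G$ and $w$ have a common limit. This limit solves $z=1/(\lambda-z)$, whose smaller root is $G_\infty$.

The set in part 3 is open by continuous dependence. It contains $2$ and, by (2.2), excludes small $\lambda$. As $\lambda\downarrow\Lambda=\Lambda(\alpha)$, we have $w_\lambda(\alpha)\to\infty$. Otherwise continuous dependence would make $w_\Lambda$ bounded on $[0,T_\Lambda)$, although $T_\Lambda\le\alpha$. Finally, $G'\le w$ gives $(w^{-2})'\ge-2$, so

$$w(s)^2\ge\frac1{w(\alpha)^{-2}+2(\alpha-s)}\qquad(0\le s\le\alpha).$$

Integration proves the last assertion. ∎

We can now define

$$V(\alpha,b):=\tfrac12\inf_{\lambda>\Lambda(\alpha)}\bigl[\lambda+b^2G_\lambda(\alpha)\bigr].\tag{2.3}$$

For integers $r\ge2$ and $N\ge1$ with $N/r<T_\lambda$, define

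$$W_k=w\Bigl(\frac{N-k}r\Bigr)\ \ (k\ge1),\qquad\Gamma_j=\frac1r\sum_{k=j+1}^{j+r}W_k\ \ (0\le j\le N),\qquad\bar w=w(N/r).$$

The weights $W_k$ are nonincreasing, are at most $\bar w$, and vanish for $k>N$. The number $\Gamma_j$ is a lower Riemann sum for $G((N-j)/r)$, with error at most $\bar w/r$. Therefore

$$G(N/r)-\frac{\bar w}r\le\Gamma_0\le G(N/r),\qquad\lambda-\frac{\bar w}r\le\frac1{W_j}+\Gamma_j\le\lambda\quad(1\le j\le N).\tag{2.4}$$

For any numbers $p_0,\dots,p_N$, with $p_j=0$ for $j<0$, exchanging the order of summation gives

$$\sum_{k=1}^N\frac{W_k}r\sum_{j=k-r}^{k-1}p_j=\sum_{j=0}^N\Gamma_jp_j.\tag{2.5}$$

### 2.3. Algorithm Summary

Choose disjoint sets $I_1,\dots,I_r$ of $\lfloor n/r\rfloor$ coordinates each, and extend them periodically by $I_{k+r}=I_k$. Let $E_k$ be the coordinate projector onto $I_k$. For (C), the known term $\frac\lambda2\|x\|^2$ is first subtracted from each observation.

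**Algorithm 2.2. Weighted sweep.** The inputs are $r$, $N$, the weights $W_k$, a difference step $h$ and a run length $B$. Set $x_0=0$, and $u_j=z_j=0$ for $j\le0$. For $k=1,\dots,N$:

1. Split $I_k$ into $\lceil|I_k|/B\rceil$ runs of at most $B$ coordinates. For each run, query $x_{k-1}$, then $x_{k-1}+he_i$ for each $i$ in the run, then $x_{k-1}$ again.
2. From each probe value subtract the linear interpolant in time of the two base values, and divide by $h$. These numbers form an estimate $u_k$ of $E_k\nabla f(x_{k-1})$.
3. Let $\Pi_k$ project onto the vectors supported on $I_k$ that are orthogonal to $z_{k-r},z_{k-2r},\dots$. Set
$$z_k=\Pi_k(u_k-u_{k-r}),\qquad x_k=x_{k-1}-W_kz_k.$$

Return $x_N$, projected onto the unit ball in the case of (T).

Step 2 removes any affine function of time from the observations. The entire run therefore has the drift invariance that [16] establishes for its recovered gradient.

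## 3. Theoretical Properties of Adaptive Measurements

We now bound the curvature that any method can uncover. The argument allows arbitrary linear measurements of $M$.

### 3.1. The Posterior Model

**Definition 3.1.** A *measurement sequence* consists of mutually orthogonal symmetric matrices $A_1,\dots,A_m$, each of Frobenius norm zero or one. The answers are $\xi_t=\langle A_t,M\rangle$. Each $A_t$ is measurable with respect to $\mathcal F_{t-1}$, the $\sigma$-field generated by the seed and $\xi_1,\dots,\xi_{t-1}$. We write

$$\widehat M_t=\sum_{i\le t}\xi_iA_i,\qquad R_t=M-\widehat M_t.$$

By (2.1) and Gram–Schmidt orthogonalization, a method with $m$ exact evaluations defines a measurement sequence for which $\hat x$ is $\mathcal F_m$-measurable. The matrix $\widehat M_m$ is the interpolant of least Frobenius norm in the coordinates (2.1). All bases and eigenvectors below are chosen measurably.

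**Lemma 3.2. (Gaussian conditioning.)** Given $\mathcal F_{t-1}$, the answer $\xi_t$ has law $N(0,2\|A_t\|_F^2/n)$. Given $\mathcal F_t$, the residual $R_t$ is distributed as an independent copy of $M$ projected orthogonally to $A_1,\dots,A_t$. For every vector $v$, the conditional covariance of $R_tv$ is

$$\Sigma_t(v)=\frac{\|v\|^2I+vv^\top}n-\frac2n\sum_{i\le t}A_ivv^\top A_i\succeq0.\tag{3.1}$$

*Proof.* An isotropic Gaussian vector has independent components along a unit vector and its orthogonal complement. The first two statements follow by induction on $t$. For any orthonormal basis $\{A\}$ of the symmetric matrices, $\frac2n\sum_AAvv^\top A$ is the covariance of $Mv$, which equals $(\|v\|^2I+vv^\top)/n$. Completing the nonzero $A_i$ to such a basis gives (3.1), simultaneously for all $v$. ∎

**Lemma 3.3. (Directions known in advance.)** For deterministic $s<t$, let

$$D=\sum_{s<i\le t}\xi_iA_i,\qquad S=\frac2n\sum_{s<i\le t}A_i^2.$$

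Let $P$ be an $\mathcal F_s$-measurable orthogonal projector whose rank is bounded independently of $n$. Then $\|PDP\|=o_P(1)$ and $\|P(D^2-S)P\|=o_P(1)$.

*Proof.* By polarization in an orthonormal basis of the range of $P$, it suffices to treat the two quadratic forms at an $\mathcal F_s$-measurable vector $v$ with $\|v\|\le1$. The terms of $v^\top Dv$ are martingale differences, so Bessel's inequality gives

$$\mathbb E(v^\top Dv)^2=\frac2n\,\mathbb E\sum_{s<i\le t}\langle A_i,vv^\top\rangle^2\le\frac2n.$$

Next put $Z=\|R_sv\|^2-\operatorname{tr}\Sigma_s(v)$. Given $\mathcal F_s$, the vector $R_sv$ is centered Gaussian with covariance at most $\frac2nI$. Hence $\mathbb EZ^2\le8(n+1)/n^2$. Since $R_sv=Dv+R_tv$, Lemma 3.2 gives

$$\mathbb E[Z\mid\mathcal F_t]=\|Dv\|^2+\operatorname{tr}\Sigma_t(v)-\operatorname{tr}\Sigma_s(v)=v^\top(D^2-S)v.$$

By Jensen's inequality, the right side also has second moment $O(1/n)$. ∎

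### 3.2. Block Decomposition and the Lag Inequality

Fix integers $r\ge2$, $N$ and $K$, and put $\ell=\lceil(n+1)/r\rceil$ and $\theta=\sqrt{5/r}$. Divide a measurement sequence of length $N\ell$ into $N$ consecutive blocks of length $\ell$. Let $D_k$ and $S_k$ be the matrices of Lemma 3.3 for block $k$.

We have $\operatorname{tr}S_k\le2\ell/n$. Also, $\operatorname{tr}D_k^2-\operatorname{tr}S_k$ is a sum of martingale differences with variance at most $8\ell/n^2$. Thus, with probability tending to one, $\operatorname{tr}(D_k^2+S_k)\le\theta^2$ for all $k$. The estimates below are made on this event.

Let $\mathcal V_0=\operatorname{span}\{e_0\}$. Obtain $\mathcal V_k$ by adjoining to $\mathcal V_{k-1}$ the $K$ leading eigenvectors of $D_k^2+S_k$. The projector $P_k$ onto $\mathcal V_k$ is $\mathcal F_{k\ell}$-measurable and has rank at most $1+NK$. The trace bound gives

$$\|D_kv\|^2+v^\top S_kv\le\begin{cases}\theta^2\|v\|^2&\text{for all }v,\\ \theta^2\|v\|^2/K&\text{for }v\perp\mathcal V_k.\end{cases}\tag{3.2}$$

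For a unit vector $y\in\mathbb R^{n+1}$, put $y_k=P_ky$, with $y_k=0$ for $k<0$, and define

$$d_k=y_k-y_{k-1},\qquad p_k=\|d_k\|^2,\qquad q_k=\|y_k\|^2=\sum_{j\le k}p_j,\qquad a_k=y^\top S_ky.$$

Here $p_k$ is the part of $y$ discovered in block $k$, and $a_k$ is the variance of $My$ resolved in that block. The error terms in the next two lemmas are uniform in $y$.

**Lemma 3.4. (Contribution of one block.)** For $1\le k\le N$,

$$|y^\top D_ky|\le2\sqrt{p_ka_k}+3\theta p_k+4\theta K^{-1/2}+o_P(1).$$

*Proof.* Expand

$$y^\top D_ky=(y+y_k)^\top D_k(y-y_k)+y_{k-1}^\top D_ky_{k-1}+d_k^\top D_kd_k+2d_k^\top D_ky_{k-1}.$$

By (3.2), the first and third terms have absolute values at most $2\theta K^{-1/2}$ and $\theta p_k$. The second is $o_P(1)$ by Lemma 3.3. Since $y_{k-1}=y-d_k-(y-y_k)$, the same lemma and (3.2) give

$$\|D_ky_{k-1}\|=\|S_k^{1/2}y_{k-1}\|+o_P(1)\le\sqrt{a_k}+\theta\sqrt{p_k}+\theta K^{-1/2}+o_P(1).$$

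Multiplying by $2\sqrt{p_k}\le2$ bounds the fourth term. ∎

**Lemma 3.5. (Lag inequality.)** There is a constant $C$, depending only on $r$ and $N$, such that for $1\le k\le N$,

$$\sum_{j=1}^ka_j\le\frac1r\sum_{j=k-r}^{k-1}q_j+\frac1r+CK^{-1/2}+o(1).$$

*Proof.* For $j\ge1$, let $X_j(v)$ be the matrix with columns $\sqrt{2/n}\,A_tv$, $t\le j\ell$. The left side equals $\|X_k(y)\|_F^2$. This matrix has at most $n+1\le r\ell$ nonzero singular values. List them in decreasing order, pad with zeros, and divide them into groups $i=0,\dots,r-1$ of $\ell$ values each.

Let $\|X\|_{(\ell)}$ be the maximum of $\|QX\|_F$ over orthogonal projectors $Q$ of rank $\ell$. This is a norm, and its square is the sum of the $\ell$ largest squared singular values.

Fix a group $i$ and put $j=k-i$. If $j\le0$, then $X_k(y)$ has at most $i\ell$ columns, and the group consists of zeros. Otherwise $X_j(y)$ is obtained from $X_k(y)$ by deleting $i\ell$ columns. By interlacing, singular value number $i\ell+u$ of $X_k(y)$ is at most singular value number $u$ of $X_j(y)$. The squares in group $i$ therefore sum to at most $\|X_j(y)\|_{(\ell)}^2$.

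By (3.1), $X_j(y_j)X_j(y_j)^\top\preceq(q_jI+y_jy_j^\top)/n$. The vector $y-y_j$ is orthogonal to each of $\mathcal V_1,\dots,\mathcal V_j$, so (3.2) applies to it in all these blocks. Hence

$$\|X_j(y)\|_{(\ell)}\le\|X_j(y_j)\|_{(\ell)}+\|X_j(y-y_j)\|_F\le\sqrt{\frac{\ell+1}n\,q_j}+\theta\sqrt{\frac NK}.$$

Square, sum over the $r$ groups, and use $(\ell+1)/n\to1/r$. The result is $\frac1r\sum_{j=k-r+1}^kq_j+CK^{-1/2}+o(1)$. Since $q_k\le1$, the claim follows. ∎

### 3.3. Uniform Bounds on the Recovered Curvature

**Theorem 3.6. (Adaptive measurements.)** Let $m/n\to\alpha\in(0,\infty)$, $\lambda>\Lambda(\alpha)$ and $\eta>0$. For any measurement sequence, with probability tending to one,

$$|y^\top\widehat M_my|\le G_\lambda(\alpha)\beta^2+\lambda\|x\|^2+\eta\|y\|^2\qquad\text{for all }y=(\beta,x)\in\mathbb R^{1+n}.\tag{3.3}$$

*Proof.* Take $N=\lfloor\alpha r\rfloor+1$, with $r$ large enough that $N/r<T_\lambda$. For large $n$ we have $N\ell\ge m$. Pad the sequence with zero matrices, so that $\widehat M_m=\sum_kD_k$. By homogeneity we may assume $\|y\|=1$.

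Lemma 3.4 and the inequality $2\sqrt{pa}\le p/W+Wa$ give

$$|y^\top\widehat M_my|\le\sum_{k=1}^N\frac{p_k}{W_k}+\sum_{k=1}^NW_ka_k+3\theta+4N\theta K^{-1/2}+o_P(1).$$

Write $\sum_kW_ka_k=\sum_k(W_k-W_{k+1})\sum_{j\le k}a_j$. The differences $W_k-W_{k+1}$ are nonnegative and sum to at most $\bar w$, so we may insert Lemma 3.5. Its main term vanishes at $k=0$ and has increments $\frac1r\sum_{j=k-r}^{k-1}p_j$. Summing by parts again and applying (2.5) yields

$$\sum_{k=1}^NW_ka_k\le\sum_{j=0}^N\Gamma_jp_j+\bar w\Bigl(\frac1r+CK^{-1/2}\Bigr)+o(1).$$

Now $p_0=\beta^2$ and $\sum_{j\ge1}p_j\le\|x\|^2$. The upper bounds in (2.4) therefore give

$$|y^\top\widehat M_my|\le G(N/r)\beta^2+\lambda\|x\|^2+3\theta+\frac{\bar w}r+(4N\theta+\bar wC)K^{-1/2}+o_P(1).$$

As $r\to\infty$, we have $G(N/r)\to G(\alpha)$, $\bar w\to w(\alpha)$ and $\theta\to0$. Choosing first $r$ and then $K$ sufficiently large proves (3.3). ∎

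A stronger bound holds when the measurements do not depend on the answers.

**Proposition 3.7. (Prescribed measurements.)** Suppose that $m=O(n)$ and that the $A_t$ depend only on the seed. For every $\lambda\ge1$ and $\eta>0$, with probability tending to one, (3.3) holds with $1/\lambda$ in place of $G_\lambda(\alpha)$.

*Proof.* Condition on the seed and use a single block, so that $D=\widehat M_m$ and $\operatorname{tr}S\le2m/n\le c$ for a constant $c$. Let $P$ project onto the span of $e_0$ and the $K$ leading eigenvectors of $S$, and let $Q=I-P$. Taking traces in (3.1) gives $\|S\|\le1+2/n$. Lemma 3.3 then gives $\|PDP\|=o_P(1)$ and $\|DP\|\le1+o_P(1)$.

Put $X=QDQ=\sum_t\xi_tB_t$, where $B_t=QA_tQ$. Then $\mathbb EX^2\preceq QSQ$, a matrix of trace at most $c$ and norm at most $c/K$. Wick's formula and $\operatorname{tr}(B_sB_tB_sB_t)\le\operatorname{tr}(B_s^2B_t^2)$ imply

$$\mathbb E\|X\|^4\le\mathbb E\operatorname{tr}X^4\le3\operatorname{tr}\bigl[(\mathbb EX^2)^2\bigr]\le3c^2/K.$$

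For all $y$, we have $|y^\top Dy|\le2\|Py\|\|Qy\|+(\|X\|+o_P(1))\|y\|^2$. Since $Pe_0=e_0$ and $\lambda\ge1$,

$$2\|Py\|\|Qy\|\le\|Py\|^2/\lambda+\lambda\|Qy\|^2\le\beta^2/\lambda+\lambda\|x\|^2.$$

By Markov's inequality, the failure probability is at most $48c^2/(K\eta^4)+o(1)$. As $K$ is arbitrary, it tends to zero. ∎

## 4. Optimality and Complexity Analysis

We next show that Algorithm 2.2 meets the bound of Theorem 3.6.

### 4.1. Sweeps with Exact Partial Gradients

**Proposition 4.1. (Decrease of the exact sweep.)** Fix $b>0$, $\lambda$, $r$ and $N$ with $N/r<T_\lambda$, and suppose that $u_k=E_k\nabla f(x_{k-1})$ exactly. Define $p_j=0$ for $j<0$, and

$$p_0=b^2,\qquad p_k=\frac{W_k^2}r\sum_{j=k-r}^{k-1}p_j,\qquad q=\sum_{k=1}^Np_k,\qquad J=\sum_{k=1}^N\frac{p_k}{W_k}.\tag{4.1}$$

Then $W_k^2\|z_k\|^2\to p_k>0$, $\|x_N\|^2\to q$ and $f(x_N)\to-J$ in probability. Moreover,

$$2J\ge b^2G(N/r)+\lambda q-\frac{\bar w}r(b^2+q).\tag{4.2}$$

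*Proof.* Work in $\mathbb R^{1+n}$, and put $d_0=be_0$, $d_k=-W_kz_k$ for $k\ge1$, and $d_k=0$ for $k<0$. These vectors are mutually orthogonal, because the range of $\Pi_k$ is orthogonal to every $d_j$ with $j<k$. By (2.1),

$$z_k=\Pi_kMv_k,\qquad v_k:=\sum_{j=k-r}^{k-1}d_j.$$

Thus $z_k$ consists of the answers to the measurements

$$A_{k,e}=\frac{ev_k^\top+v_ke^\top}{\sqrt2\,\|v_k\|},$$

up to a known factor, where $e$ runs through an orthonormal basis of the range of $\Pi_k$. These matrices depend only on $z_1,\dots,z_{k-1}$. They are orthonormal within step $k$, since $e\perp v_k$.

For $l<k$, the product $\langle A_{k,e},A_{l,e'}\rangle$ is proportional to

$$\langle e,e'\rangle\langle v_k,v_l\rangle+\langle e,v_l\rangle\langle e',v_k\rangle.$$

The second term vanishes because $e\perp v_l$. If $I_k\ne I_l$, then $e\perp e'$. If $I_k=I_l$, then $l\le k-r$, so $v_k$ and $v_l$ are sums over disjoint sets of the $d_j$ and are orthogonal. The matrices $A_{k,e}$ therefore form a measurement sequence.

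By Lemma 3.2, given the preceding steps, $z_k\sim N(0,\|v_k\|^2\Pi_k/n)$. The rank of $\Pi_k$ is $n/r+O(1)$. Inductively, $v_k\ne0$ almost surely for large $n$, and $\|z_k\|^2=(1/r+o_P(1))\|v_k\|^2$. This proves $\|d_k\|^2\to p_k$ and $\|x_N\|^2\to q$.

After the last step,

$$\widehat M=\sum_{k=1}^N\frac{z_kv_k^\top+v_kz_k^\top}{\|v_k\|^2}.$$

The vector $y=(b,x_N)=\sum_jd_j$ satisfies $y^\top v_k=\|v_k\|^2$ and $y^\top z_k=-W_k\|z_k\|^2$. Hence $\frac12y^\top\widehat My=-\sum_kW_k\|z_k\|^2\to-J$. The residual $y^\top(M-\widehat M)y$ is conditionally centered with variance at most $2\|y\|^4/n$, and $M_{00}=o_P(1)$. Thus $f(x_N)\to-J$.

Finally, (4.1) and (2.5) give $J=\sum_{j=0}^N\Gamma_jp_j$. Adding the definition of $J$ yields

$$2J=b^2\Gamma_0+\sum_{j=1}^Np_j\Bigl(\frac1{W_j}+\Gamma_j\Bigr),$$

and (4.2) follows from the lower bounds in (2.4). ∎

### 4.2. Stability under Noise and Temporal Drift

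**Assumption 4.2. (Observation channel.)** A query at time $t$ returns the objective value plus $\mu(t)+\varepsilon_t$, where $\mu\in C^2$, $|\mu''|\le L_\mu$ and $\mathbb E\varepsilon_t^2\le\sigma_\varepsilon^2$. There is a known sequence $\omega_n\in(0,1]$ with

$$\sqrt n\,(L_\mu+\sigma_\varepsilon)\le\omega_n\to0.$$

The offset and rate of the drift are unrestricted. The noise condition says that the curvature-to-noise ratio $\rho=\tau^2/\sigma_\varepsilon^2$ of [16] tends to infinity.

**Lemma 4.3. (Finite differences through the channel.)** Fix the parameters of Proposition 4.1 and let Assumption 4.2 hold. With $h=\omega_n^{1/4}$ and $B=\lceil\omega_n^{-1/4}\rceil$, Algorithm 2.2 uses $(N/r+o(1))n$ evaluations. Its iterates, and their objective values, differ by $o_P(1)$ from those of the exact sweep.

*Proof.* Each step uses $|I_k|+2\lceil|I_k|/B\rceil$ evaluations, which gives the count. At any base point, the error in the $i$th difference quotient has three parts:

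- the curvature term $hH_{ii}/2$;
- the drift interpolation error, at most $L_\mu(B+1)^2/(8h)$;
- noise of root mean square at most $2\sigma_\varepsilon/h$.

The error vector therefore has root-mean-square norm at most $h+2B^2\omega_n/h\le9\omega_n^{1/4}$.

Now compare the two runs by induction on $k$. Since $\|H\|$ is bounded in probability, an $o_P(1)$ difference in $x_{k-1}$ gives an $o_P(1)$ difference in $u_k$. The exact vectors $z_j$ have norms converging to positive constants, so the projectors onto their spans, and hence $\Pi_k$, change by $o_P(1)$ in norm. The same then holds for $z_k$ and $x_k$. There are only $N$ steps, and the Lipschitz constant of $f$ on any fixed ball is bounded in probability. ∎

### 4.3. The Optimal Decrease

**Theorem 4.4. (Exact value of a linear budget.)** Let $f$ have the law (1.1). Fix $b\ge0$, $\alpha>0$ and $\eta>0$, and let $m/n\to\alpha$. Put $V_*=V(\alpha,b)$ for (T), and $V_*=\frac12b^2G_\lambda(\alpha)$ for (C) with fixed $\lambda>2$.

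1. Every method that uses at most $m$ exact evaluations has decrease at most $V_*+\eta$, with probability tending to one.
2. Under Assumption 4.2, there is a method that uses at most $m$ evaluations and has decrease at least $V_*-\eta$, with probability tending to one. For $b>0$, it is Algorithm 2.2 with suitable parameters.

*Proof.* For part 1, put $y=(b,\hat x)$. By (2.1),

$$2f(\hat x)=y^\top\widehat M_my+y^\top R_my-b^2M_{00}.$$

Since $y$ is $\mathcal F_m$-measurable, Lemma 3.2 shows that the last two terms are $o_P(1)\|y\|^2$. By Theorem 3.6, for every $\lambda'>\Lambda(\alpha)$ and $\eta'>0$, with probability tending to one,

$$-2f(\hat x)\le b^2\bigl(G_{\lambda'}(\alpha)+\eta'\bigr)+(\lambda'+\eta')\|\hat x\|^2.\tag{4.3}$$

For (T), use $\|\hat x\|\le1$, take $\lambda'$ nearly optimal in (2.3), and take $\eta'$ small. For (C), take $\lambda'=\lambda-\eta'$. Then $-2f_\lambda(\hat x)\le b^2(G_{\lambda-\eta'}(\alpha)+\eta')$, and continuity in $\lambda$ proves the claim.

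For part 2, first let $b>0$ and take $N=\lceil\alpha r\rceil-1$. Then $\alpha-1/r\le N/r<\alpha$. By Lemma 4.3, the budget is respected for large $n$, and it suffices to analyze the exact sweep.

For (C), use the weights belonging to the given $\lambda$. Here $\bar w\le1$, so (4.1) gives $b^2+q\le b^2(1+1/r)^N\le b^2e^\alpha$. By (4.2), the limiting decrease satisfies

$$J-\frac\lambda2q\ge\frac{b^2}2\Bigl(G(N/r)-\frac{e^\alpha}r\Bigr).$$

This exceeds $V_*-\eta$ for large $r$.

For (T), we choose $\lambda$ so that $q=1$. By Lemma 2.1, there is $\lambda_1>\Lambda(\alpha)$ with $b^2\int_{\alpha-1}^\alpha w_{\lambda_1}^2>1$. Recursion (4.1) gives $q\ge\frac{b^2}r\sum_{k=1}^rW_k^2$, and at $\lambda_1$ this Riemann sum tends to $b^2\int_{\alpha-1}^\alpha w_{\lambda_1}^2$. Thus $q>1$ at $\lambda_1$ for large $r$. For fixed $r$, the number $q$ is continuous in $\lambda$. It tends to zero as $\lambda\to\infty$, since $w_\lambda\le G_\infty\to0$. Hence $q=1$ for some $\lambda>\lambda_1$.

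For this $\lambda$ we have $G_\lambda'\le w_\lambda\le w_{\lambda_1}(\alpha)$ on $[0,\alpha]$. Therefore (4.2) gives

$$2J\ge\lambda+b^2G_\lambda(\alpha)-\frac{(1+2b^2)\,w_{\lambda_1}(\alpha)}r\ge2V(\alpha,b)-O(1/r).$$

Since $\|x_N\|\to1$, the final projection changes the objective by $o_P(1)$. Taking $r$ large proves the claim.

If $b=0$, problem (C) is handled by returning $0$. For (T), draw $g'\sim N(0,I_n/n)$, add $b'g'^\top x$ to every observation, and run the sweep with a small $b'>0$. We have $V(\alpha,b')\ge V(\alpha,0)$, and the added term is at most $b'+o_P(1)$ in absolute value on the ball. ∎

**Remark 4.5.** Part 1 also covers every channel $\varphi(f(x),t)+\varepsilon$ of [16] whose transformation and noise are independent of $(g,H)$, because a method with exact values can simulate it. Thus no change of interpolation model, regularization or sampling rule can improve on $V_*$.

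**Corollary 4.6. (Prescribed sample sets.)** Suppose that $O(n)$ query points are chosen before any value is observed. The optimal limiting decrease, in the sense of Theorem 4.4 and over all such sets, is $b^2/(2\lambda)$ for (C). For (T) it is

$$V_0(b)=\begin{cases}(1+b^2)/2,&b\le1,\\ b,&b\ge1.\end{cases}$$

Each value is attained by one zero-Hessian step, using $(1+o(1))n$ evaluations.

*Proof.* Proposition 3.7 gives (4.3) with $1/\lambda'$ in place of $G_{\lambda'}(\alpha)$, for every $\lambda'\ge1$. The upper bounds follow as before, since $V_0(b)=\frac12\min_{\lambda'\ge1}(\lambda'+b^2/\lambda')$.

For attainment, fix $x_0$ of norm $s$, and let $z$ be the component of $\nabla f(x_0)$ orthogonal to $x_0$. The computation in Proposition 4.1, with the single vector $v=(b,x_0)$, shows that $x=x_0-uz/\|z\|$ satisfies

$$\|x\|^2=s^2+u^2,\qquad f(x)\to-u\sqrt{b^2+s^2}.$$

For (T), take $u^2=\min\{1,(1+b^2)/2\}$ and $s^2=1-u^2$. For (C), take $s=0$ and $u=b/\lambda$, or return $0$ if $b=0$. The gradient is estimated as in Lemma 4.3. ∎

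## 5. Explicit Values and Comparisons

### 5.1. Budgets up to $2n+1$

**Proposition 5.1.** For $0<\alpha\le1$, we have $V(\alpha,b)=\sqrt{\alpha(b^2+1/2)}$. For $\alpha=2$ and $b=0$, we have $V(2,0)=[2(1-\zeta^2)]^{-1/2}$, where $\zeta\in(0,(\sqrt5-1)/2)$ is the unique solution of

$$\int_0^\zeta\frac{z\,dz}{1-z-z^2}=\log\frac1\zeta.\tag{5.1}$$

*Proof.* For $\alpha\le1$, equation (2.2) gives $\Lambda(\alpha)=\sqrt{2\alpha}$ and

$$2V=\inf_{\lambda>\sqrt{2\alpha}}\Bigl[(1+b^2)\lambda-b^2\sqrt{\lambda^2-2\alpha}\Bigr]=\sqrt{2\alpha(1+2b^2)}.$$

For the second claim, let $\lambda>\sqrt2$. On $[1,2]$ put $U=\lambda-G$, $Y(s)=U(s-1)$ and $z=U/Y$. Then $U'=1/Y-1/U$ and $Y'=-1/Y$, so

$$\frac{dz}{d\log Y}=\frac{1-z-z^2}z.$$

Initially $z=z_0:=\sqrt{1-2/\lambda^2}$, and $Y$ decreases from $\lambda$ to $\lambda z_0$. If $z_0\ge(\sqrt5-1)/2$, then $z$ does not decrease and $T_\lambda>2$. Otherwise $z$ reaches zero when $\log(\lambda/Y)=\int_0^{z_0}z\,dz/(1-z-z^2)$. Thus $T_\lambda>2$ exactly when $z_0>\zeta$. Hence $\Lambda(2)=\sqrt{2/(1-\zeta^2)}$, and $V(2,0)=\Lambda(2)/2$. ∎

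Solving (5.1) numerically gives $\zeta\approx0.5795$ and $V(2,0)\approx0.868$. Table 1 collects the values. Its first row is the initial sample set of TOBYQA, which reveals only $g$ and the diagonal of $H$. That diagonal matrix has norm $o_P(1)$.

**Table 1.** Best limiting decrease for problem (T).

| Information | General $b$ | $b=0$ |
|---|---|---|
| Axis stencil with $2n+1$ points | $b$ | $0$ |
| Best prescribed set of $O(n)$ points | $V_0(b)$ | $0.5$ |
| $n$ adaptive evaluations | $\sqrt{b^2+1/2}$ | $0.707$ |
| $2n+1$ adaptive evaluations | $V(2,b)$ | $0.868$ |
| Complete knowledge of $g$ and $H$ | $\sqrt{b^2+1}$ | $1$ |

**Remark 5.2. (When curvature is useful.)** Let $\alpha\ge1$ and $b>0$. The optimal decrease exceeds that of the zero-Hessian step from the origin by a factor between $\sqrt{1+1/(2b^2)}$ and $\sqrt{1+1/b^2}$. The gain is therefore governed by $1/b=\tau\sqrt n\,\Delta/\gamma$, and it persists although the identifiable fraction of the Hessian tends to zero. By Corollary 4.6, improving on the best zero-Hessian step requires sample points that depend on earlier answers.

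### 5.2. Large Budgets and Krylov Methods

**Proposition 5.3.** As $\alpha\to\infty$:

1. For $\lambda>2$, we have $\alpha^{-1}\log(G_\infty-G_\lambda(\alpha))\to-\nu$, where $\nu>0$ solves $(e^\nu-1)/\nu=G_\infty^{-2}$.
2. We have $1-V(\alpha,0)\sim\pi^2/(8\alpha^2)$.

*Proof.* For part 1, put $\psi=G_\infty-G>0$. Since $G_\infty-w=G_\infty w\psi$,

$$\psi(s)=\int_{s-1}^sG_\infty w(u)\psi(u)\,du\qquad(s\ge1).\tag{5.2}$$

Let $0<\nu'<\nu$, and choose $C$ with $\psi(s)<Ce^{-\nu's}$ on $[0,1]$. Because $G_\infty^2(e^{\nu'}-1)/\nu'<1$, equation (5.2) excludes a first time of equality. If $\nu'>\nu$, then $G_\infty w(s-1)(e^{\nu'}-1)/\nu'>1$ for all $s$ beyond some $s_0\ge1$. The same argument then extends a bound $\psi(s)>ce^{-\nu's}$ from $[0,s_0]$ to all $s$.

For part 2, let $\lambda=2-\epsilon$ with $0<\epsilon<1/2$, and define

$$Y(s)=2\int_{s-1}^s(u-s+1)w(u)\,du,\qquad\phi=w-G=\frac{(w-1)^2}w+\epsilon.$$

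Then $Y(0)=0$ and $Y'=2\phi$. The function $Y$ is an average of the nondecreasing function $w$ with an increasing weight bounded by $2$. Hence $G\le Y\le w$ and $Y\le2G<4$. Since $Y'\ge2\epsilon$, the time $T_\lambda$ is finite, and

$$T_\lambda=\int_0^{Y_*}\frac{dY}{2\phi}\qquad\text{for some }Y_*\in[\lambda,4].$$

Substitute $Y=1+\sqrt\epsilon\,v$. For fixed $v$ and small $\epsilon$, the bounds $Y\le w\le1/(\lambda-Y)$ give $w=1+\sqrt\epsilon\,v+O(\epsilon)$. Hence $\phi/\epsilon\to1+v^2$.

We also have $(Y-1)^2+\epsilon\le10\phi$ everywhere. This is immediate if $\phi\ge1$. If $\phi<1$, then $w\le3$, and it follows from $\epsilon\le\phi$ and $|Y-1|\le|w-1|+\phi\le(\sqrt3+1)\sqrt\phi$. Dominated convergence now gives

$$\sqrt\epsilon\;T_{2-\epsilon}\to\int_{\mathbb R}\frac{dv}{2(1+v^2)}=\frac\pi2.$$

Since $T_\lambda$ is monotone, $2-\Lambda(\alpha)\sim\pi^2/(4\alpha^2)$. Finally, $V(\alpha,0)=\Lambda(\alpha)/2$. ∎

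**Remark 5.4. (Comparison with finite-difference Krylov methods.)** For fixed $k$, the $k\times k$ Lanczos matrix of $H$ from an independent starting vector converges to the tridiagonal matrix with zero diagonal and unit off-diagonal [14]. Each Krylov step costs about $n$ evaluations when gradients are computed by finite differences.

For (T) with $b=0$, a Krylov space of dimension $k$ thus gives decrease $\cos(\pi/(k+1))$. Its gap is asymptotic to $\pi^2/(2k^2)$. By part 2, the sweep reaches a given small gap with asymptotically half the evaluations, and no method does better.

For (C), conjugate gradients give decrease $\frac12b^2G^{(k)}$, where $G^{(0)}=0$ and $G^{(k+1)}=1/(\lambda-G^{(k)})$. The gap decays with exponent $\nu_{\rm CG}=2\log(1/G_\infty)$. Since

$$e^{\nu_{\rm CG}}=\frac{e^\nu-1}\nu=e^{\nu/2}\,\frac{\sinh(\nu/2)}{\nu/2},$$

we have $\nu_{\rm CG}<\nu<2\nu_{\rm CG}$. As $\kappa\to\infty$, the optimal exponent is $\nu\sim8/\sqrt\kappa$, against $\nu_{\rm CG}\sim4/\sqrt\kappa$. In these comparisons $n\to\infty$ is taken first.

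## 6. Conclusion

For the Gaussian quadratic model (1.1), we have determined the limiting decrease attainable with $\alpha n$ function values for every fixed $\alpha>0$. The lag inequality bounds all adaptive methods, and a weighted coordinate sweep meets the bound. The sweep is unchanged by affine drift and remains optimal when the noise and drift curvature are $o(n^{-1/2})$. At the budget $2n+1$, the usefulness of curvature depends on its size relative to the gradient and on adaptive placement of the samples.

These are average-case statements about quadratics as $n\to\infty$. They do not describe the iterates of TOBYQA itself or predict its benchmark results at $n\le20$. Natural further problems are to find the finite-dimensional corrections to $V(\alpha,b)$, to treat noise of the critical size $n^{-1/2}$, and to identify the analogue of (1.2) for rotation-invariant priors with other spectra.
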